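# The Exact Trade-off Between Ensemble Size and Projection Dimension for Randomly Projected Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ensembles of classifiers trained on random projections are used in the expectation that many low-dimensional learners can replace one high-dimensional learner. We determine how far this is true for two Gaussian classes with a general common covariance, when the data dimension $p$ is proportional to the sample size and the projection dimension satisfies $1\ll d\ll p$. For every ensemble size $M$ polynomial in $p/d$, we find the exact limiting error of the best ensemble. The optimum is taken over all translation-invariant base learners, linear or not, combined by averaging or voting. It forms a staircase. When $(p/d)^k\ll M\ll(p/d)^{k+1}$, it equals the error of the best linear discriminant in the $k$-dimensional Krylov space of the sample covariance and the sample mean difference. At each transition, an explicit formula interpolates between adjacent plateaus. An explicit ensemble attains the limit. In particular, for balanced classes, the usual ensemble of projected linear discriminants is optimal when $M\ll(p/d)^2$ and is in general suboptimal beyond that size.

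## I. Introduction

Linear Discriminant Analysis (LDA) deteriorates when the number of features is comparable to the number of samples, because it inverts a poor estimate of the covariance. One remedy is to project the data at random to a small dimension $d$ and classify there. A single projection discards most of the signal, so the procedure is repeated $M$ times and the results are combined. Durrant and Kabán [2] average the projected LDA discriminants, which gives the *RP-LDA ensemble*. Cannings and Samworth [3] allow any base classifier, select projections within groups, and take a vote.

Niyazi et al. [1] analyzed the RP-LDA ensemble with $M=\infty$ and $d$ proportional to $p$. They showed that it behaves as ridge-regularized LDA, and [5] gives a related equivalence for sketched pseudoinverses. The sequel [4] treats fixed $M$, compares averaging with voting, examines selection, and derives the optimal form of an ensemble of LDA members. Sufficient ensemble sizes and risk bounds for particular constructions appear in [3], [6], [7].

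These works fix the base learner or bound the error from above. They leave open what the method as a whole can achieve: *given $M$ projections of dimension $d$, what is the smallest error that any choice of base learners can reach?* We answer this question when $d$ is small compared with $p$, which is the purpose of projecting. For instance, the dimensions tuned in [1] for its two widest datasets are $d=5$ for $p=689$ and $d=14$ for $p=6032$.

The answer is that each factor of $p/d$ in the ensemble size buys one more power of the sample covariance. The resulting Krylov spaces are those of partial least squares [8]. The obstacle is not one of representation, since the Bayes rule is linear and $p/d$ projections already span the feature space. It arises because each member is trained on its own view of the data.

Several ideas from other settings are relevant. Random feature models exhibit a staircase in the degree of the target function [9]. Ours is in the degree of dependence on the training set. Rotation-invariant polynomials are central to low-degree lower bounds such as [10], where the polynomial form is an assumption. Here it is a conclusion. Our optimal base learner adapts the cycle and path estimators of [11], [12]. The lower bound uses an invariant analogue of the Bramble–Hilbert lemma [13] and a higher-order score in the spirit of Bhattacharyya [14].

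The contributions are:

- A lower bound, with the exact constant, on the error of every ensemble of independently projected classifiers, with no smoothness or moment assumption on the base learners.
- An ensemble that attains the bound, and a consistent way to tune it.
- Consequences for the RP-LDA ensemble, for projection selection, and for the comparison with LDA in the full space.

Section II defines the ensembles. Section III states the results, Section IV shows how to evaluate them, and Section V concludes. The proofs are in the appendices.

We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, $\|\cdot\|$ for the spectral norm, $\|\cdot\|_*$ for the nuclear norm, and $\|\cdot\|_q$ for the $L^q$ norm of a random quantity. The standard Gaussian CDF is $\Phi$. Constants $C$ do not depend on $n,p,d,M$ or the base learners.

## II. Ensembles of Randomly Projected Classifiers

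A test point $x\in\mathbb R^p$ comes from class $i\in\{0,1\}$ with fixed probability $\pi_i>0$, and then has law $\mathcal N(\mu_i,\Sigma)$. The training matrices $X_0,X_1$ contain $n_0,n_1$ independent points from the two classes, and $n=n_0+n_1$. Let $\delta=\mu_1-\mu_0$. Let $\hat\delta$ be the difference of the sample means, $\hat\mu$ the mean of all training points, and $S$ the pooled sample covariance.

Let $R_1,\dots,R_M$ be independent $d\times p$ matrices with i.i.d. $\mathcal N(0,1)$ entries, independent of the data.

**Definition 1.** An *$(M,d)$-ensemble* is a classifier
$$
h(x)=\mathbb 1\Big\{\sum_{i=1}^M g_i(R_ix,R_iX_0,R_iX_1)>\theta(X_0,X_1)\Big\}.
$$
Each $g_i$, and $\theta$, is a measurable real function that is unchanged when all the points it receives are translated by the same vector. We denote by $\varepsilon^*(M,d)$ the infimum, over all such classifiers, of the misclassification probability averaged over the training set and the projections.

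The functions $g_i$ may differ from one another and may use independent random seeds. Both they and $\theta$ may be designed with knowledge of $\mu_0,\mu_1,\Sigma$. The definition covers averaged scores and weighted or biased votes of LDA, quadratic discriminants, nearest neighbors, trees and support vector machines. The RP-LDA ensemble corresponds to
$$
g_i=\frac1M\hat\delta^TR_i^T(R_iSR_i^T)^{-1}R_i\Big(x-\frac{\hat\mu_0+\hat\mu_1}2\Big),\qquad\theta=\ln\frac{n_0}{n_1}.
$$
The definition excludes stacking and boosting, where weights or members are fitted using the other members. Likewise, $\theta$ may depend on the whole training set but not on $R_1,\dots,R_M$.

## III. Asymptotic Performance Analysis of the Optimal Ensemble

### A. Growth Regime and Deterministic Equivalents

Put $\alpha=d/p$. As $n\to\infty$ we assume:

- **(a)** $p/n\to c\in(0,\infty)$ and $n_i/n\to c_i\in(0,1)$.
- **(b)** The eigenvalues of $\Sigma$ stay in a compact subset of $(0,\infty)$. Their empirical distribution converges weakly to $H$. The spectral measure of $\Sigma$ at the vector $\delta$, which has mass $|\delta|^2$, converges weakly to a finite measure $G\ne0$.
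- **(c)** $d\to\infty$ and $\alpha\to0$.

Set $\kappa=c/c_0+c/c_1$ and
$$
m_j=\int s^j\,dH(s),\qquad q_j=\int s^j\,dG(s),\qquad \omega_j=q_j+\kappa m_{j+1}.
$$

**Lemma 1.** *For $1\le j,l\le k$, the limits in probability*
$$
b_j=\lim\delta^TS^{j-1}\hat\delta,\qquad A_{jl}=\lim\hat\delta^TS^{j-1}\Sigma S^{l-1}\hat\delta
$$
*exist and are polynomials in $c$, $\kappa$ and the moments of $H$ and $G$. The $k\times k$ matrix $A$ is positive definite.*

**Proof:** See Appendix A-B.

Let $v_k=m_1\omega_0(m_2+cm_1^2)^{k-1}$, and let $e_k$ be the last basis vector of $\mathbb R^k$. For $\rho\in(0,\infty]$ define
$$
a=\Big(A+\frac{v_k}{\rho}e_ke_k^T\Big)^{-1}b,\qquad J_k(\rho)=a^Tb. \tag{1}
$$
Write $J_k=J_k(\infty)$ and $J_0=0$. Thus $J_k$ is the largest limiting signal-to-noise ratio $(w^T\delta)^2/w^T\Sigma w$ of a direction $w$ in the span of $\hat\delta,S\hat\delta,\dots,S^{k-1}\hat\delta$. The Sherman–Morrison formula gives
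$$
J_k(\rho)=J_{k-1}+(J_k-J_{k-1})\frac{\rho}{\rho+\rho_k},\qquad \rho_k=v_k(A^{-1})_{kk}. \tag{2}
$$
The error corresponding to a signal-to-noise ratio $J$ is
$$
\mathcal E(J)=\inf_{s\in\mathbb R}\big\{\pi_0\Phi(-s)+\pi_1\Phi(s-\sqrt J)\big\},
$$
which equals $\Phi(-\sqrt J/2)$ for equal priors.

### B. The Path Ensemble

Let $z=(x-\hat\mu)/\sqrt{1+1/n}$. For a projection $R$ with rows $r_1^T,\dots,r_d^T$, define
$$
U_j=\frac{(d-j)!}{d!}\sum_{l_1,\dots,l_j\ \mathrm{distinct}}(z^Tr_{l_1})(r_{l_1}^TSr_{l_2})\cdots(r_{l_{j-1}}^TSr_{l_j})(r_{l_j}^T\hat\delta).
$$
This uses only $Rz$, $RSR^T$ and $R\hat\delta$. Let $U_j^{(i)}$ be its value for $R_i$. With $a$ as in (1), the *path ensemble of order $k$* assigns $x$ to class 1 when
$$
\frac1M\sum_{i=1}^M\sum_{j=1}^ka_jU_j^{(i)}>\frac{c_0-c_1}2J_k(\rho)+\ln\frac{\pi_0}{\pi_1}. \tag{3}
$$

### C. Main Results

**Theorem 1.** *Assume (a)–(c). Suppose that, for an integer $k\ge1$,*
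$$
M(d/p)^k\to\rho\in(0,\infty]\qquad\text{and}\qquad M(d/p)^{k+1}\to0 .
$$
*Then*
$$
\varepsilon^*(M,d)\longrightarrow\mathcal E\big(J_k(\rho)\big),
$$
*and the path ensemble (3) attains this limit. If $Md/p\to0$, then $\varepsilon^*(M,d)\to\min(\pi_0,\pi_1)$.*

**Proof:** Attainability is proved in Appendix A-C and the lower bound in Appendices B and C.

Every sequence with $M$ bounded by a power of $p/d$ falls under the theorem after passing to a subsequence. On the plateaus, where $\rho=\infty$, the proof needs only $d\ge k$ in place of $d\to\infty$.

The theorem also describes the regime of [1] at small ratios. Fix $k$ and $\rho<\infty$, and take $d=\lfloor\alpha_0p\rfloor$ and $M=\lceil\rho\alpha_0^{-k}\rceil$. By a diagonal argument, the lower and upper limits of $\varepsilon^*$ both tend to $\mathcal E(J_k(\rho))$ as $\alpha_0\to0$.

**Corollary 1** (RP-LDA). *Assume (a)–(c), $n_0=n_1$, $\pi_0=\pi_1$, and $Md/p\to\rho\in(0,\infty]$. The error of the RP-LDA ensemble tends to $\mathcal E(J_1(\rho))$. It is therefore asymptotically optimal among all $(M,d)$-ensembles when $M\ll(p/d)^2$. If $J_2>J_1$, it is strictly suboptimal whenever $\liminf M(d/p)^2>0$.*

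Next consider selection as in [3], with a threshold allowed by Definition 1. Each of $M$ groups examines $B$ projections of dimension $d$ and reports any translation-invariant function of its $B$ projected datasets, such as the vote of the best candidate.

**Corollary 2** (Selection). *Assume (a)–(c). If $Bd/p\to0$ and $MBd/p\to\rho\in(0,\infty)$, no selection scheme has limiting error below $\mathcal E(J_1(\rho))$. This value is attained by averaging over all $MB$ candidates without selection. If $B$ is bounded and $(p/d)^k\ll M\ll(p/d)^{k+1}$, the optimal limit with selection is still $\mathcal E(J_k)$.*

**Corollary 3** (Height of the stairs).

1. *Fix $H,G,c_0,c_1$, with $G$ of infinite support. For all but countably many $c$, we have $0<J_1<J_2<\cdots$, so every transition occurs.*
2. *For every $k$ and $\epsilon>0$ there is a model satisfying (a) and (b), with equal priors, in which LDA has limiting error below $\epsilon$, while under (c) every ensemble with $M=O((p/d)^k)$ has limiting error above $\frac12-\epsilon$.*

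**Proof of the corollaries:** See Appendix D.

## IV. Choosing the Ensemble Size

By (2), half of the $k$th gain in signal-to-noise ratio is obtained at $M=\rho_k(p/d)^k$, and nine tenths at nine times that size. For $k=2$,
$$
b=\begin{pmatrix}q_0\\q_1\end{pmatrix},\qquad A=\begin{pmatrix}\omega_1&\omega_2\\\omega_2&\omega_3+cm_2\omega_1\end{pmatrix}.
$$
In particular $J_1=q_0^2/\omega_1$ and $\rho_1=m_1\omega_0/\omega_1$.

As an example, take balanced classes and $c=1/2$. Let half of the eigenvalues of $\Sigma$ equal $0.2$ and half equal $1.8$, and let $\delta$ lie in the first eigenspace with $|\delta|=2$. The formulas give $\rho_1\approx1.47$, $\rho_2\approx2.54$, and the following limiting errors.

| Ensemble size | Best ensemble | RP-LDA ensemble |
|---|---|---|
| $p/d\ll M\ll(p/d)^2$ | 0.161 | 0.161 |
| $(p/d)^2\ll M\ll(p/d)^3$ | 0.066 | 0.161 |

The true statistics are not needed to use these formulas. Appendix A-B shows that $\operatorname{tr}S^j/p$ and $\hat\delta^TS^j\hat\delta$ converge to $m_j$ and $\omega_j$, respectively, plus known polynomials in $c$ and moments of lower order. Solving these relations recursively gives consistent estimators of $a$, $\rho_k$, $J_k(\rho)$ and the optimal error. Each average $M^{-1}\sum_iU_j^{(i)}$ is bounded in probability, so substituting the estimates in (3) leaves the limiting error unchanged. This tuning step reads $O(k)$ scalars from the unprojected training set.

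## V. Conclusion

For $1\ll d\ll p$ and $M$ polynomial in $p/d$, the best ensemble of randomly projected classifiers performs as a Krylov discriminant whose order is determined by $\log M/\log(p/d)$. Nonlinear base learners and votes cannot improve on it. The exact optimum at a fixed positive ratio $d/p$ is not determined here. Neither are the transition constants when members are restricted to binary votes.

## Appendix A: Preliminaries and Attainability

### A. Canonical Form and Tools

Let $\tau=1/n_0+1/n_1$ and $\nu=n-2$. An orthogonal transformation of the sample index turns the training matrix into $[\sqrt n\hat\mu,\hat\delta/\sqrt\tau,Y]$, where $Y$ is $p\times\nu$ and $S=YY^T/\nu$. By translation invariance, $\theta$ is a function of $(\hat\delta,Y)$ and $g_i$ is a function of $R_iX$, where
$$
X=[z,\hat\delta/\sqrt\tau,Y]=[t\delta,\delta/\sqrt\tau,0]+\Sigma^{1/2}Z .
$$
Here $Z$ is a $p\times n$ standard Gaussian matrix. In class $i$ we have $t=t_i$, with $t_0\to-c_1$ and $t_1\to c_0$. We allow any $t\in[-1,1]$, and all estimates are uniform in $t$. Put $\xi=z-t\delta$.

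Gradients are taken in $X$ unless indicated otherwise. We write $\bar f=\mathbb E[f\mid X]$. A function $\Psi$ is *invariant* if $\Psi(OX)=\Psi(X)$ for all $O\in O(p)$. If $f$ is a function of $RX$, then $\bar f$ is invariant.

We use the following standard facts.

**(T1)** [15] The Poincaré inequality gives $\operatorname{Var}\Psi\le C\,\mathbb E|\nabla\Psi|^2$. A Gaussian polynomial $P$ of bounded degree satisfies $\|P\|_q\le C_q\|P\|_2$ and $\mathbb E|\nabla P|^2\le C\operatorname{Var}P$.

**(T2)** [16] A nonzero Gaussian polynomial of degree at most $m$ satisfies $\mathbb P(|P|\le s\|P\|_2)\le Cm\,s^{1/m}$. Hence polynomials of bounded degree that tend to zero in probability also do so in $L^2$.

**(T3)** [17, Sec. 10] For each fixed $q$ and large $p$, the following are bounded in $L^q$:

- $\|X\|/\sqrt p$;
- $\|R\Sigma R'^T\|/\sqrt{pd}$, where $R'$ is an independent copy of $R$;
- $p/s_{\min}^2$, where $s_{\min}$ is the least singular value of a standard Gaussian matrix with $p$ columns and at most $p/2$ rows.

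**(T4)** [18] The $O(p)$-invariant tensors in $(\mathbb R^p)^{\otimes\ell}$ are spanned by the pairings of the $\ell$ slots. For $\ell<p$ they coincide with the $SO(p)$-invariant tensors. Let $E_{jl}=e_je_l^T-e_le_j^T$. The Casimir operator $-\sum_{j<l}E_{jl}^2$ acts on the irreducible representation of $SO(p)$ with highest weight $\lambda$ as the scalar $\sum_i\lambda_i(\lambda_i+p-2i)$. This is at least $p-1$ unless the representation is trivial.

**(T5)** [19] For independent variables $y_i$ with independent copies $y_i'$,
$$
\sup_s\mathbb P\Big(\Big|\sum_iy_i-s\Big|\le2\Big)\le C\Big(\sum_i\mathbb E\min\{1,(y_i-y_i')^2\}\Big)^{-1/2}.
$$
If each $y_i$ has median zero, then $\mathbb P(|y_i-y_i'|>s)\ge\frac12\mathbb P(|y_i|>s)$, so $y_i-y_i'$ may be replaced by $y_i$.

### B. Proof of Lemma 1

Let $B$ be a fixed product of copies of $S$ and $\Sigma$. By Wick's formula, $\mathbb EB$ is a polynomial in $\Sigma$ whose coefficients converge to polynomials in $c,m_1,m_2,\dots$. The limit consists of $B$ with $S$ replaced by $\Sigma$, plus terms that contain a factor $c$, lower moments and a lower power of $\Sigma$. For example, $\mathbb E\,S\Sigma S=\Sigma^3+cm_2\Sigma+o(1)$.

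By (T1), $\delta^TB\delta$ and $\operatorname{tr}B/p$ have variance $O(1/p)$. Since $z$, $\hat\delta$ and $S$ are independent,
$$
\delta^TB\hat\delta=\delta^TB\delta+o_P(1),\qquad \hat\delta^TB\hat\delta=\delta^TB\delta+\tau\operatorname{tr}\Sigma B+o_P(1),
$$
$$
z^TBz/p=\operatorname{tr}(\Sigma B)/p+o_P(1),\qquad z^TB\hat\delta=O_P(1).
$$
This proves that the limits exist and have the stated form.

The limiting spectral law of $S$ has a nonzero continuous density on $(0,\infty)$ [20], so it has infinite support. For fixed $m$, the matrix $(\operatorname{tr}S^{j+l}/p)_{0\le j,l\le m}$ therefore has a positive definite limit. Since $\Sigma$ is bounded below, the displayed relations show that $A$ is positive definite. They also give the first of two facts used later.

**(N1)** The Gram matrix of the vectors $S^j\hat\delta$ and $S^jz/\sqrt p$, $0\le j\le m$, converges in probability to a positive definite matrix.

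**(N2)** With probability tending to one, $p\|f(S)\|\le C\|f(S)\|_*$ for all polynomials $f$ of degree at most $m$.

For (N2), compare with the squared norm of the coefficients of $f$ to obtain $p\|f(S)\|^2\le C\operatorname{tr}f(S)^2$. Then use $\operatorname{tr}f(S)^2\le\|f(S)\|\,\|f(S)\|_*$. ∎

### C. Error of the Path Ensemble

A *covering* is a tensor in $(\mathbb R^p)^{\otimes2k}$ obtained by filling the $2k$ slots with copies of $S$, which take two slots each, and copies of $z$ and $\hat\delta$, which take one each. Coverings $\mathcal U,\mathcal U'$ with different patterns satisfy
$$
\langle\mathcal U,\mathcal U'\rangle=O_P(p^{-1/2})\,|\mathcal U|\,|\mathcal U'|. \tag{4}
$$
To see this, superimpose the two patterns. The normalized inner product factors over cycles and paths. A cycle with $2j$ copies of $S$ contributes $O_P(p^{1-j})$. A path with $j\ge1$ copies contributes $O_P(p^{-j/2})$. A slot holding $z$ in one pattern and $\hat\delta$ in the other contributes $O_P(p^{-1/2})$. Only identical patterns avoid all small factors.

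Let $\mathcal T=z\otimes S^{\otimes(k-1)}\otimes\hat\delta$, so that
$$
\langle\mathcal T,E_1\otimes\dots\otimes E_k\rangle=z^TE_1SE_2\cdots SE_k\hat\delta
$$
for matrices $E_1,\dots,E_k$. By Appendix A-B, $|\mathcal T|^2/p^k\to v_k$ in probability. Let $\mathcal B_k$ be the group of the $2^kk!$ slot permutations that preserve the pairing $\{1,2\},\dots,\{2k-1,2k\}$. Only the identity in $\mathcal B_k$ fixes the pattern of $\mathcal T$, since that pattern and the pairing form a single path with distinct ends.

For any tensor $\mathcal U$ of order $2k$, let $W_{\mathcal U}$ be the component of Hermite degree $2k$ in $R$ of $\langle\mathcal U,(R^TR)^{\otimes k}\rangle$. Then
$$
\mathbb E_RW_{\mathcal U}^2\le(2k)!\,d^k|\mathcal U|^2. \tag{5}
$$
Put $\zeta=W_{\mathcal T}/(dp)^{k/2}$. By (5) and (T1), $\zeta$ is bounded in every $L^q$.

**Lemma 2.** *We have $\bar U_j=z^TS^{j-1}\hat\delta$ and $\mathbb EU_j^2=O(\alpha^{-j})$. Moreover, $\|\alpha^{k/2}U_k-\zeta\|_2\to0$, and $\mathbb E[\zeta^2\mid X]\to v_k$ in probability.*

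**Proof:** In $U_j$, write each $r_lr_l^T$ as $I+(r_lr_l^T-I)$ and expand. The term containing only identities is $z^TS^{j-1}\hat\delta$, and all others are centered given $X$.

A term with $s\ge1$ centered factors is the average, over distinct indices, of
$$
\Big\langle\mathcal U,\bigotimes_{i=1}^s(r_{l_i}r_{l_i}^T-I)\Big\rangle,\qquad \mathcal U=S^{j_0}z\otimes S^{j_1}\otimes\dots\otimes S^{j_{s-1}}\otimes S^{j_s}\hat\delta .
$$
Its conditional variance is
$$
\frac{(d-s)!}{d!}\sum_{\sigma\in\mathcal B_s}\langle\mathcal U,\sigma\mathcal U\rangle,
$$
and $\mathbb E|\mathcal U|^2=O(p^s)$. This proves the first two claims, and shows that only the term $s=k$ contributes to $\alpha^{k/2}U_k$ in the limit. By (4), that term has conditional variance $(1+o_P(1))|\mathcal T|^2/d^k$.

Finally, $W_{\mathcal T}$ equals $d!/(d-k)!$ times that term, plus the contribution of the $O(d^{k-1})$ index tuples with a repetition. As in (5), this contribution has conditional variance at most $Cd^{k-1}|\mathcal T|^2$. It is negligible because $d\to\infty$. ∎

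From now on, $J=J_k(\rho)$, $\zeta_i$ is the value of $\zeta$ for $R_i$, and
$$
w=\sum_{j=1}^ka_jS^{j-1}\hat\delta,\qquad \eta=\frac{a_k}\rho\,\alpha^{k/2}\sum_{i=1}^M\zeta_i,\qquad N=w^T\xi+\eta .
$$
We take $\eta=0$ when $\rho=\infty$.

Given $(\hat\delta,Y)$, the variable $w^T\xi$ is Gaussian with variance tending to $a^TAa$. If $\rho<\infty$, then given $X$ the variable $\eta$ is a sum of $M\to\infty$ centered i.i.d. terms. Their kurtosis is bounded by (T1), and their total variance tends to $a_k^2v_k/\rho$. Lyapunov's theorem and (1) give
$$
N\Rightarrow\mathcal N(0,J),\qquad \sup_n\|N\|_2<\infty. \tag{6}
$$

By Lemma 2 and conditional independence, the left side of (3) equals
$$
w^Tz+\eta+o_P(1)=tJ+N+o_P(1).
$$
Its limiting laws in the two classes are $\mathcal N(-c_1J,J)$ and $\mathcal N(c_0J,J)$. The threshold in (3) is the Bayes threshold for this pair, so the error tends to $\mathcal E(J)$. This argument uses no upper bound on $M$ when $\rho=\infty$.

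## Appendix B: What an Ensemble Can Compute

Averaging over a projection suppresses high derivatives (Lemma 3). An invariant function with small high derivatives is close to an invariant polynomial (Lemma 4). The gradient of such a polynomial is useful only through its Krylov component (Lemma 5). Lemma 6 combines these facts. Throughout, $M\alpha^{k+1}\to0$.

### A. Smoothing by a Random Projection

**Lemma 3.** *Let $f$ be a square-integrable function of $(R,RX)$.*

1. *For each fixed $m\ge1$, $\ \mathbb E|\nabla^m\bar f|^2\le C_m\alpha^{m/2}\,\mathbb Ef^2$, with derivatives in the Sobolev sense.*
2. *There is a sequence $\epsilon_n\to0$, independent of $f$, such that $|f|\le1$ implies $\|\bar f-\mathbb Ef\|_2\le\epsilon_n(\mathbb E|f|+1/M)$.*

**Proof:** Derivatives in $X$ and in $Z$ have comparable norms, so we work in $Z$. Let $\Pi_R$ be the orthogonal projector onto the range of $\Sigma^{1/2}R^T$.

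*Part 1.* For fixed $R$, the function $f$ depends only on $\Pi_RZ$. Let $f_{R,\ell}$ be its Hermite coefficient tensors, normalized so that $\sum_\ell|f_{R,\ell}|^2=\mathbb E_Zf^2$. The tensor $f_{R,\ell}$ is fixed by $(\Pi_R\otimes I_n)^{\otimes\ell}$.

Take an independent copy $R'$ and put $\vartheta=\|\Pi_R\Pi_{R'}\|$. Then $|\langle f_{R,\ell},f_{R',\ell}\rangle|\le\vartheta^\ell|f_{R,\ell}||f_{R',\ell}|$. The inequality $\binom\ell m\vartheta^{\ell-m}(1-\vartheta)^m\le1$ and two applications of Cauchy–Schwarz give
$$
\mathbb E|\nabla_Z^m\bar f|^2=m!\sum_\ell\binom\ell m\mathbb E\langle f_{R,\ell},f_{R',\ell}\rangle\le m!\,\Big\|\Big(\frac\vartheta{1-\vartheta}\Big)^m\Big\|_2\,\mathbb Ef^2 .
$$

Choose unit vectors $\Sigma^{1/2}R^Ty$ and $\Sigma^{1/2}R'^Ty'$ with inner product $\vartheta$. Then $\vartheta\le\|R\Sigma R'^T\||y||y'|$. Their squared distance is $2(1-\vartheta)$. It is also at least $2\lambda_{\min}(\Sigma)s_{\min}^2|y||y'|$, where $s_{\min}$ refers to the $2d\times p$ matrix that stacks $R$ and $R'$. Hence
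$$
\frac\vartheta{1-\vartheta}\le C\,\frac{\|R\Sigma R'^T\|}{s_{\min}^2},
$$
which is $O(\sqrt\alpha)$ in every $L^q$ by (T3).

*Part 2.* Take $m=4k+4$. By Part 1, the components of $\bar f$ of Hermite degree at least $m$ have total $L^2$ norm $O(\alpha^{k+1})=o(1/M)$.

Let $P$ be the sum of the components of degrees $1,\dots,m-1$, and let $\hat P=\mathbb E[P\mid R,RX]$. For fixed $R$, $\hat P$ is a centered polynomial in $Z$. By (T1),
$$
\mathbb E_Z\hat P^2\le C\operatorname{tr}(\Pi_R\Gamma),\qquad \Gamma=\mathbb E\,\nabla_ZP(\nabla_ZP)^T,\qquad \operatorname{tr}\Gamma\le m\|P\|_2^2 .
$$
Since $\Pi_R\preceq C\,\Sigma^{1/2}R^TR\Sigma^{1/2}/s_{\min}(R)^2$, the variable $\operatorname{tr}(\Pi_R\Gamma)$ is $O(\alpha\operatorname{tr}\Gamma)$ in every $L^q$. Applying (T1) in $Z$ gives $\|\hat P\|_m\le C\sqrt\alpha\,\|P\|_2$. By Hölder's inequality,
$$
\|P\|_2^2=\mathbb E[f\hat P]\le C\sqrt\alpha\,(\mathbb E|f|)^{1-1/m}\|P\|_2 .
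$$
Finally, $(\mathbb E|f|)^{1-1/m}\le M^{1/m}(\mathbb E|f|+1/M)$, and $M^{1/m}\le\alpha^{-1/4}$ for large $n$. ∎

### B. Approximation by Invariant Polynomials

Truncating a Hermite expansion would destroy invariance, because the law of $X$ is not rotation invariant. The next lemma avoids this.

**Lemma 4.** *Let $\Psi$ be smooth and invariant, with derivatives of polynomial growth. There is an invariant polynomial $P$ of degree at most $2k$ such that*
$$
\|\nabla^j(\Psi-P)\|_2\le C\|\nabla^{2k+2}\Psi\|_2,\qquad 0\le j\le2k+2 .
$$

**Proof:** Fix $\ell\le2k+1$. The group $O(p)$ acts on $(\mathbb R^{p\times n})^{\otimes\ell}$ by left multiplication in each factor. Let $\mathcal I$ be its fixed subspace. Invariance gives $\nabla^\ell\Psi(OX)=O\cdot\nabla^\ell\Psi(X)$. Differentiating along $O=\exp(sE_{jl})$ yields
$$
\nabla^{\ell+1}\Psi(X)[E_{jl}X]=E_{jl}\cdot\nabla^\ell\Psi(X),
$$
where the right side is the Lie algebra action.

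Sum the squared norms over $j<l$. The left side gives at most $2\|X\|^2|\nabla^{\ell+1}\Psi|^2$. The right side gives the quadratic form of the Casimir operator. By (T4),
$$
\operatorname{dist}(\nabla^\ell\Psi(X),\mathcal I)^2\le\frac{2\|X\|^2}{p-1}\,|\nabla^{\ell+1}\Psi(X)|^2 .
$$

The event $\|X\|^2\le Cp$ has probability at least $1/2$. By (T1), $\nabla^\ell\Psi$ is within $C\|\nabla^{\ell+1}\Psi\|_2$ of its mean in $L^2$. Integrating over the event therefore shows that the mean is within $C\|\nabla^{\ell+1}\Psi\|_2$ of $\mathcal I$. The projection $T$ of the mean onto $\mathcal I$ is a symmetric invariant tensor with
$$
\|\nabla^\ell\Psi-T\|_2\le C\|\nabla^{\ell+1}\Psi\|_2 .
$$

Subtract $\langle T,X^{\otimes\ell}\rangle/\ell!$ from $\Psi$. This preserves invariance and all derivatives of order above $\ell$. Doing so successively for $\ell=2k+1,2k,\dots,0$ proves the bounds. For odd $\ell$ we have $T=0$ because $-I\in O(p)$, so the degree is at most $2k$. ∎

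### C. Reduction to the Krylov Space

**Lemma 5.** *Fix $j\ge0$. Let $V(X)$ be a matrix polynomial of degree at most $2j$, with $p$ rows and any number of columns. Suppose that $\mathbb E|V|^2\le C$ and that $(VV^T)(OX)=O(VV^T)(X)O^T$ for all $O\in O(p)$. Let $u$ be a vector depending on the data only through $(S,\hat\delta)$, with $|u|=O_P(1)$ and $u^TS^l\hat\delta=o_P(1)$ for $0\le l<j$. Then $|V^Tu|=o_P(1)$.*

**Proof:** Let $\Gamma$ be the average of $VV^T$ over the substitutions $Y\mapsto YQ$, $Q\in O(\nu)$. These preserve both $u$ and the law of $X$. By Jensen's inequality,
$$
\mathbb E\min(1,|V^Tu|^2)\le\mathbb E\min(1,u^T\Gamma u).
$$
Also $\Gamma\succeq0$ and $\operatorname{tr}\Gamma=O_P(1)$.

By (T4) for $O(\nu)$, $\Gamma$ is a polynomial in $(z,\hat\delta,S)$. By (T4) for $O(p)$, it has the form
$$
\Gamma=f(S)+\sum_{l,l',y,y'}\gamma_{l,l',y,y'}\,S^ly\,y'^TS^{l'},\qquad y,y'\in\{z,\hat\delta\}.
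$$
Here $f$ is a polynomial of degree at most $2j$. Its coefficients and the $\gamma$'s are scalar functions of $X$. Since $\Gamma$ has degree at most $4j$ in $X$, every term of the sum satisfies $2(l+l')+2\le4j$. Hence $\min(l,l')<j$.

Let $\Pi$ project onto the orthogonal complement of the vectors $S^lz,S^l\hat\delta$ with $l<j$. Then $\Pi\Gamma\Pi=\Pi f(S)\Pi$. This matrix differs from $f(S)$ by a matrix of rank at most $4j$, so
$$
\|f(S)\|_*\le\operatorname{tr}\Gamma+8j\|f(S)\| .
$$
By (N2), $\|f(S)\|=O_P(1/p)$.

By independence, $u^TS^lz=O_P(1)$. The hypothesis on $u$ and (N1) then give $|u-\Pi u|=o_P(1)$. Therefore
$$
u^T\Gamma u\le2\|f(S)\||u|^2+2\operatorname{tr}\Gamma\,|u-\Pi u|^2=o_P(1).\qquad∎
$$

### D. The Key Identity

Put $u=\delta-\Sigma w$. By Lemma 1 and (1), in probability,
$$
u^TS^l\hat\delta\to0\quad(0\le l<k-1),\qquad u^TS^{k-1}\hat\delta\to v_ka_k/\rho . \tag{7}
$$

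**Lemma 6.** *Fix $K$. For each $n$, let $\chi_i$ be bounded smooth functions of $R_iX$ with bounded derivatives, and let $\Delta=\sum_i(\bar\chi_i-\mathbb E\chi_i)$. Suppose that $\sum_i\mathbb E\chi_i^2\le K$ and $\mathbb E|\nabla_z\Delta|^2\le K$.*

1. *There are invariant polynomials $P$ of degree at most $2k$ with $\|\nabla^j(\Delta-P)\|_2\to0$ for $0\le j\le2k+2$.*
2. *There is a bounded deterministic sequence $\gamma_n$ such that*
$$
u^T\nabla_z\Delta-\gamma_n\to0\qquad\text{and}\qquad\sum_i\mathbb E[\eta\chi_i\mid X]-\gamma_n\to0\qquad\text{in }L^1 .
$$

**Proof:** Lemma 3 gives
$$
\|\nabla^{2k+2}\Delta\|_2\le C\alpha^{(k+1)/2}\sum_i\|\chi_i\|_2\le C(KM\alpha^{k+1})^{1/2}\to0 .
$$
Part 1 follows from Lemma 4. In particular, $\|\nabla_zP\|_2$ is bounded and $u^T\nabla_z(\Delta-P)\to0$ in $L^1$.

If $\rho=\infty$, apply Lemma 5 with $V=\nabla_zP$ and $j=k$, using (7). Together with (T2), this proves Part 2 with $\gamma_n=0$.

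Now let $\rho<\infty$, so that
$$
\alpha^{k/2}\sum_i\|\chi_i\|_2=O(1). \tag{8}
$$
We show that both quantities in Part 2 are determined by the same coefficient of $P$.

*Step 1: $u^T\nabla_zP$ is asymptotically constant.* Its gradient has two terms. In the first, the derivative falls on $u$, whose Jacobian has spectral norm $O_P(p^{-1/2})$. The second is $V^Tu$, where $V$ is the $p\times pn$ Jacobian of $\nabla_zP$. This $V$ has degree at most $2k-2$ and is bounded in $L^2$ by (T1). Lemma 5 with $j=k-1$ shows that the second term is $o_P(1)$. By (T2) and (T1), $\operatorname{Var}(u^T\nabla_zP)\to0$.

*Step 2: its mean.* Let $P^\circ$ be the average of $P$ over $Y\mapsto YQ$. Replacing $P$ by $P^\circ$ preserves $\mathbb E\,u^T\nabla_zP$ and does not increase $\|\nabla_zP\|_2$.

By (T4), $P^\circ$ is a linear combination of monomials in $\operatorname{tr}S^l$ and $y^TS^ly'$, with $y,y'\in\{z,\hat\delta\}$, each of degree at most $2k$ in $X$. The factor $z^TS^{k-1}\hat\delta$ already has degree $2k$, so it occurs only on its own. Let $\lambda$ be its coefficient, which is deterministic.

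Then $\nabla_zP^\circ$ is $\lambda S^{k-1}\hat\delta$ plus a combination of the vectors $S^l\hat\delta$ with $l<k-1$ and $S^lz/\sqrt p$ with $l<k$. By (N1), all the coefficients are $O_P(1)$. In particular $\lambda$ is bounded. By (7), the bound $u^TS^lz=O_P(1)$, and (T2),
$$
\mathbb E\,u^T\nabla_zP^\circ=\gamma_n+o(1),\qquad \gamma_n:=\lambda v_ka_k/\rho .
$$
This proves the first convergence.

*Step 3: differentiation in the covariance of the projection.* For smooth $\Psi$, let $D\Psi(X)$ be the $k$th derivative at $\Theta=I$ of $\Theta\mapsto\Psi(\Theta^{1/2}X)$, with $\Theta$ symmetric. We regard it as a $\mathcal B_k$-invariant tensor of order $2k$.

By the chain rule, $D\Psi[E_1,\dots,E_k]$ is a fixed linear combination of terms $\nabla^j\Psi[B_1X,\dots,B_jX]$, where the $B$'s are products that together use each $E_l$ once. The multiplication map from $(\mathbb R^{p\times p})^{\otimes s}$ to $\mathbb R^{p\times p}$ has norm $p^{(s-1)/2}$. Consequently,
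$$
|D\Psi|\le Cp^{k/2}\sum_{j=1}^k\big(\|X\|/\sqrt p\big)^j\,|\nabla^j\Psi| . \tag{9}
$$

The value $\bar\chi_i(\Theta^{1/2}X)$ is the expectation of $\chi_i(RX)$ when the rows of $R$ have covariance $\Theta$. Differentiating this expectation in the direction $E$ applies $\frac12\sum_l\langle E,\nabla^2_{r_l}\rangle$ to the integrand. Doing this $k$ times and integrating by parts gives, for every tensor $\mathcal U$,
$$
2^k\langle D\bar\chi_i,\mathcal U\rangle=\mathbb E_R[\chi_iW_{\mathcal U}] . \tag{10}
$$
Define $\mathcal D\Psi=2^kp^{-k}\langle D\Psi,\mathcal T\rangle$. Then
$$
\mathcal D\Delta=\alpha^{k/2}\sum_i\mathbb E[\zeta_i\chi_i\mid X],\qquad \sum_i\mathbb E[\eta\chi_i\mid X]=\frac{a_k}\rho\,\mathcal D\Delta .
$$
It remains to prove that $\mathcal D\Delta-\lambda v_k\to0$ in $L^1$.

*Step 4: $\mathcal D\Delta$ is asymptotically constant.* Let $\zeta_i'$ be $\alpha^{k/2}U_k^{(i)}$ clipped at $\pm\alpha^{-1/8}$. It is a function of $R_iX$, and $\|\zeta_i-\zeta_i'\|_2\to0$ by Lemma 2 and (T1). Lemma 3 with $m=1$ gives
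$$
\operatorname{Var}\mathbb E[\zeta_i'\chi_i\mid X]\le C\alpha^{1/4}\|\chi_i\|_2^2 .
$$
Thus $\mathbb E[\zeta_i\chi_i\mid X]$ is within $o(1)\|\chi_i\|_2$ of its mean in $L^1$, uniformly in $i$. By (8), $\|\mathcal D\Delta-\mathbb E\mathcal D\Delta\|_1\to0$.

*Step 5: its mean.* The operators $D$ and $\mathcal D$ commute with $Y\mapsto YQ$. By (9) and Part 1,
$$
\mathbb E\mathcal D\Delta=\mathbb E\mathcal DP+o(1)=\mathbb E\mathcal DP^\circ+o(1).
$$
By (10), (5) and (8), $\mathbb E|D\Delta|\le Cd^{k/2}\sum_i\|\chi_i\|_2=O(p^{k/2})$. Using (9) again, $\mathbb E|DP^\circ|\le\mathbb E|DP|=O(p^{k/2})$.

The operator $D$ annihilates the monomials of $P^\circ$ of degree below $2k$. A monomial of degree $2k$, evaluated at $\Theta^{1/2}X$, equals $\langle\mathcal U,\Theta^{\otimes k}\rangle$ for some covering $\mathcal U$. Its image under $D$ is $2^{-k}\sum_{\sigma\in\mathcal B_k}\sigma\mathcal U$. Distinct monomials correspond to disjoint orbits of patterns.

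Hence $DP^\circ$ is a combination of boundedly many coverings, in which $\mathcal T$ has coefficient $2^{-k}\lambda$. By (4), the normalized coverings are asymptotically orthonormal, so
$$
2^k\langle DP^\circ,\mathcal T\rangle=\lambda|\mathcal T|^2+O_P(p^{-1/2})\,|DP^\circ|\,|\mathcal T| .
$$
The polynomial $\mathcal DP^\circ-\lambda v_k$ therefore tends to zero in probability, and by (T2) also in $L^1$. ∎

## Appendix C: Proof of the Lower Bound in Theorem 1

Consider any sequence of ensembles $h=\mathbb 1\{F>\theta\}$, where $F=\sum_ig_i$. We may fix the random seeds at values that do not increase the error.

We may also take each $g_i$ smooth and compactly supported. For fixed $n$, first raise $\theta$ by a small constant, and then approximate each $g_i$ in probability under both classes. This changes the error by as little as we wish. None of our estimates depends on the size of the derivatives of $g_i$.

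Our goal is to prove, for each fixed $t$, that
$$
\mathbb E\big[(\delta^T\Sigma^{-1}\xi)\,h\big]=\mathbb E[Nh]+o(1). \tag{11}
$$
The left side is the derivative in $t$ of $\mathbb P(h=1)$. Thus (11) says that an ensemble responds to the class shift only through $N$.

Fix $t$. By absorbing constants into $\theta$, we may assume that each $g_i$ has median zero.

### A. Choice of Scale

Fix a large $K$. For $L>0$ put
$$
\chi_i=\tanh(g_i/L),\qquad \Delta_i=\bar\chi_i-\mathbb E\chi_i,\qquad \Delta=\sum_i\Delta_i,
$$
$$
\Lambda(L)=\max\Big\{\sum_i\mathbb E\chi_i^2,\ \mathbb E|\nabla_z\Delta|^2\Big\}.
$$
The function $\Lambda$ is continuous and tends to zero as $L\to\infty$. If it takes the value $K$, choose $L$ with $\Lambda(L)=K$. Otherwise $\Lambda<K$ everywhere, and we choose $L$ so small that $\mathbb P(0<F-\theta<L)\le1/n$.

Divide all the $g_i$ and $\theta$ by $L$, so that $L=1$. Lemma 6 now applies.

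### B. Separating the Data from the Projection Noise

Call $\psi$ *admissible* if $\sup|\psi|$, $\sup|\psi'|$, $\sup|\psi''|$ and $\int|\psi'|$ are bounded by a fixed constant. Such a function has an expansion
$$
\psi(s)=\psi(0)+\psi'(0)\tanh s+\beta(s), \tag{12}
$$
where $|\beta(s)|\le C\tanh^2s$, $|\beta'(s)|\le C|s|$ and $\int|\beta'|\le C$. It also satisfies $|\psi'(s)-\psi'(0)|\le C|\tanh s|$.

Let $\tilde g_i$ have the marginal law of $g_i$, with the $\tilde g_i$ independent of one another and of everything else. Put $\tilde F=\sum_i\tilde g_i$ and $\tilde\psi(s)=\mathbb E\psi(s+\tilde F)$.

**Lemma 7.** *For admissible $\psi$, we have $\mathbb E[\psi(F-\theta)\mid X]-\tilde\psi(\Delta-\theta)\to0$ in $L^1$.*

**Proof:** Given $X$, the $g_i$ are independent. Replace them one at a time by $\tilde g_i+\Delta_i$. The $i$th replacement changes the conditional expectation by
$$
\mathbb E[\psi_i(g_i)-\psi_i(\tilde g_i+\Delta_i)\mid X],
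$$
where $\psi_i$ is an average of translates of $\psi$ that depends on $X$. It is admissible with the same constant.

Expand in $\Delta_i$ and use (12) for $\psi_i$, with remainder $\beta_i$. The two terms $\psi_i'(0)\Delta_i$ cancel, leaving
$$
\mathbb E[\beta_i(g_i)-\beta_i(\tilde g_i)\mid X]+O\big(|\Delta_i|\,\mathbb E|\chi_i|+\Delta_i^2\big).
$$
By Lemma 3, $\mathbb E\Delta_i^2\le C\sqrt\alpha\,\mathbb E\chi_i^2$. The expectations of the error terms therefore sum to $O(K\alpha^{1/4})$.

For $s>0$ let $\ell_i(s)=\mathbb P(g_i>s\mid X)-\mathbb P(g_i>s)$. For $s<0$ define it in the same way with the event $\{g_i<s\}$. Integration by parts bounds the remaining term by
$$
C\int_{-1}^1|s|\,|\ell_i(s)|\,ds+C\sup_{|s|>1}|\ell_i(s)| .
$$
By Part 2 of Lemma 3, the integral has expectation at most $C\epsilon_n(\mathbb E\chi_i^2+1/M)$.

For the supremum, let $y_i=\mathbb P(|g_i|>1)\le C\,\mathbb E\chi_i^2$, and fix an integer $m\ge1$. Using quantiles, choose $O(m)$ open or closed half-lines in $\{|s|>1\}$, together with the empty set. They can be chosen so that every half-line in the supremum lies between two of them whose probabilities differ by at most $y_i/m$. Part 2 of Lemma 3 then gives
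$$
\mathbb E\sup_{|s|>1}|\ell_i(s)|\le y_i/m+Cm\epsilon_n(y_i+1/M).
$$
Sum over $i$, let $n\to\infty$, and then let $m\to\infty$. ∎

We next show that little mass lies just above the threshold:
$$
\limsup_n\mathbb P(0<F-\theta<1)\le CK^{-1/(8k)}, \tag{13}
$$
with $C$ independent of $K$. If $\Lambda$ never equals $K$, this holds by the choice of $L$.

Otherwise, apply Lemma 7 to a smooth bump equal to one on $[0,1]$ and supported in $[-1,2]$. The probability in (13) is then at most $\mathbb P(|\tilde F+\Delta-\theta|\le2)+o(1)$. There are two cases.

- If $\sum_i\mathbb E\chi_i^2=K$, condition on $X$ and apply (T5) to $\tilde F$. This gives the bound $CK^{-1/2}$.
- If $\mathbb E|\nabla_z\Delta|^2=K$, replace $\Delta$ by the polynomial $P$ of Lemma 6, and replace 2 by 3. The quantity $y=\mathbb E_z|\nabla_zP|^2$ is a polynomial in $(\hat\delta,Y)$ of degree at most $4k$, with mean $K+o(1)$. By (T2), $\mathbb P(y\le\sqrt K)\le CK^{-1/(8k)}$. Given $(\hat\delta,Y,\tilde F)$, the variable $P+\tilde F-\theta$ is a polynomial in $z$ of degree at most $2k$. Its variance is at least $y/C$ by (T1). By (T2), it lies in $[-3,3]$ with probability at most $Cy^{-1/(4k)}$.

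Both cases give (13).

### C. Proof of (11)

Let $\varphi$ be a fixed smooth nondecreasing function, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Both $\varphi$ and $\varphi'$ are admissible. Put $\iota_n=\mathbb E\,\tilde\varphi'(\Delta-\theta)$.

Neither $w$ nor $\theta$ depends on $z$. Apply Lemma 7, whose error is bounded and hence also small in $L^2$. Then integrate by parts in $z$ and apply Lemma 6:
$$
\begin{aligned}
\mathbb E\big[(\Sigma^{-1}\delta-w)^T\xi\;\varphi(F-\theta)\big]
&=\mathbb E\big[(\Sigma^{-1}\delta-w)^T\xi\;\tilde\varphi(\Delta-\theta)\big]+o(1)\\
&=\mathbb E\big[\tilde\varphi'(\Delta-\theta)\,u^T\nabla_z\Delta\big]+o(1)\\
&=\gamma_n\iota_n+o(1).
\end{aligned}\tag{14}
$$

We claim that also
$$
\mathbb E[\eta\,\varphi(F-\theta)]=\gamma_n\iota_n+o(1). \tag{15}
$$
For $\rho=\infty$ we have $\eta=\gamma_n=0$, so let $\rho<\infty$. Put
$$
\psi_i(s)=\mathbb E[\varphi(s+F-g_i-\theta)\mid X],\qquad \varsigma^2=\mathbb E[\zeta^2\mid X].
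$$
Given $X$, the variable $\zeta_i$ is centered and the pair $(\zeta_i,g_i)$ is independent of $F-g_i$. By (12),
$$
\mathbb E[\zeta_i\varphi(F-\theta)\mid X]=\psi_i'(0)\,\mathbb E[\zeta_i\chi_i\mid X]+O\big(\mathbb E[|\zeta_i|\chi_i^2\mid X]\big).
$$
The factor $\psi_i'(0)$ differs from $\mathbb E[\varphi'(F-\theta)\mid X]$ by at most $C\,\mathbb E[|\chi_i|\mid X]$. By Cauchy–Schwarz, making this replacement costs at most $C\varsigma\,\mathbb E[\chi_i^2\mid X]$.

The variable $|\zeta_i|+\varsigma$ is bounded in $L^4$. Splitting at the level $\alpha^{-1/8}$ and using (8), the total error is at most
$$
C\alpha^{k/2}\sum_i\mathbb E\big[(|\zeta_i|+\varsigma)\chi_i^2\big]\le C\alpha^{k/2}\sum_i\big(\alpha^{-1/8}\|\chi_i\|_2^2+\alpha^{1/8}\|\chi_i\|_2\big)\to0 .
$$
It follows that
$$
\mathbb E[\eta\,\varphi(F-\theta)]=\mathbb E\Big[\mathbb E[\varphi'(F-\theta)\mid X]\sum_i\mathbb E[\eta\chi_i\mid X]\Big]+o(1).
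$$
Lemma 6, and Lemma 7 applied to $\varphi'$, now give (15).

Subtracting (15) from (14) yields
$$
\mathbb E[(\delta^T\Sigma^{-1}\xi-N)\,\varphi(F-\theta)]\to0 .
$$
By (13) and Cauchy–Schwarz, replacing $\varphi(F-\theta)$ by $h$ costs at most $CK^{-1/(16k)}+o(1)$. Neither $h$ nor $N$ depends on $K$. Letting $K\to\infty$ proves (11).

### D. From the Score to the Error

Let $f_n(t)=\mathbb P(h=1)$ under the parameter $t$. Its derivative is the left side of (11), so the functions $f_n$ are uniformly Lipschitz.

Put $\mathsf I(y)=\Phi'(\Phi^{-1}(y))$, with $\mathsf I(0)=\mathsf I(1)=0$. The integral of an $\mathcal N(0,J)$ variable over an event of probability $y$ is at most $\sqrt J\,\mathsf I(y)$, its integral over the upper tail of that probability. By (6), $N$ can be coupled to such a variable with $L^1$ error $o(1)$. Thus, for every $t$,
$$
\limsup_n\big\{f_n'(t)-\sqrt J\,\mathsf I(f_n(t))\big\}\le0 .
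$$

Take a subsequence along which the error tends to its lower limit and $f_n$ converges uniformly to some $f$. By Fatou's lemma, $f'\le\sqrt J\,\mathsf I(f)$ almost everywhere. Hence $\Phi^{-1}(f)$ has slope at most $\sqrt J$ wherever $0<f<1$. The interval $[-c_1,c_0]$ has length one and $f$ is continuous, so
$$
f(c_0)\le\Phi\big(\Phi^{-1}(f(-c_1))+\sqrt J\big).
$$
The limiting error $\pi_0f(-c_1)+\pi_1(1-f(c_0))$ is therefore at least $\mathcal E(J)$. Applying this to ensembles within $1/n$ of $\varepsilon^*$ proves the lower bound.

Finally, suppose that $M\alpha\to0$. Adding members with $g_i=0$ shows that $\varepsilon^*$ is nonincreasing in $M$. Comparison with $\lceil\rho/\alpha\rceil$ members gives $\liminf\varepsilon^*\ge\mathcal E(J_1(\rho))$ for every $\rho\in(0,\infty)$. As $\rho\to0$, this bound tends to $\min(\pi_0,\pi_1)$, which a constant classifier attains. ∎

## Appendix D: Proofs of the Corollaries

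**Corollary 1.** Condition on $(S,\hat\delta)$. With probability tending to one, $\|S\|\le C$, $|\hat\delta|\le C$, and $S$ has at least $p/C$ eigenvalues above $1/C$. On this event, put $Q=RSR^T/\operatorname{tr}S$.

Bernstein's inequality and a net on the unit sphere of $\mathbb R^d$ give $\|Q-I\|=O(\sqrt\alpha)$ in every $L^q$. By (T3), $\|Q^{-1}\|$ is bounded in every $L^q$. Hence $\|Q^{-1}-I\|=O(\sqrt\alpha)$ in every $L^q$. Write
$$
\frac{\operatorname{tr}S}d\,R^T(RSR^T)^{-1}R\hat\delta=\frac1dR^TR\hat\delta+e,\qquad e=\frac1dR^T(Q^{-1}-I)R\hat\delta .
$$
Hölder's inequality gives $\mathbb E_R|e|^2=O(1)$, and $\mathbb E_R|y^Te|=O(\sqrt\alpha)$ uniformly over fixed unit vectors $y$. The average of $M$ independent copies of $e$ therefore has mean squared norm $O(\alpha+1/M)=o(1)$.

This average is independent of $z$. After a positive rescaling, the RP-LDA score thus equals $M^{-1}\sum_iU_1^{(i)}+o_P(1)$. Appendix A-C gives its limiting error, and Theorem 1 and (2) give the comparisons. ∎

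**Corollary 2.** Stacking the $B$ projections of a group turns the scheme into an $(M,Bd)$-ensemble. Apply Theorem 1 to it. In the first statement, the path ensemble of order one with $MB$ members of dimension $d$ attains the bound. In the second, the path ensemble of order $k$ using one projection per group does so. ∎

**Corollary 3.** For Part 1, let $a=A^{-1}b$. Then $J_k-J_{k-1}=a_k^2/(A^{-1})_{kk}$, and $a_k$ is a rational function of $c$ by Lemma 1.

At $c=0$ we have $A_{jl}=q_{j+l-1}$ and $b_j=q_{j-1}$. This matrix is positive definite because $G$ has infinite support in $(0,\infty)$. The equation $Aa=b$ says that $1-\sum_ja_js^j$ is orthogonal in $L^2(G)$ to all polynomials of degree below $k$. If $a_k=0$, this nonzero polynomial would be orthogonal to itself, which is impossible. So, for each $k$, $a_k$ vanishes at only finitely many $c$.

For Part 2, take balanced classes, $c=1/2$, $\Sigma=\operatorname{diag}(\sigma,1,\dots,1)$ and $\delta=s\sqrt\sigma\,e_1$. LDA is affine invariant, so its limiting error does not depend on $\sigma$. By the formula recalled after Corollary 4 of [1], it equals
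$$
\Phi\Big(-\frac{s^2}{2\sqrt{2(s^2+2)}}\Big).
$$
Choose $s$ so that this is below $\epsilon$.

Now let $\sigma\to0$. The measure $H$ does not change, while all moments of $G$ tend to zero. Hence $b\to0$, and $A$ tends to its value at $G=0$, which is positive definite by Appendix A-B. So $J_k\to0$. Theorem 1 and monotonicity in $M$ complete the proof. ∎
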